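# A tight bound for the expected number of optimal Euclidean tours under stretching

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $n$ independent uniform points in the unit square, and stretch the square vertically by a factor that runs from $0$ to $\infty$. We prove that the expected number of travelling salesman tours that are uniquely optimal at some stage is $\Theta(n\log n)$. The same holds for the shortest path from the leftmost to the rightmost point through all the others. In that form, the result counts the optimal permutations of a random tuple in the strip construction of Yu and Carlsson as the strip height varies. We also show that if each coordinate is known only up to an interval of a grid of mesh $1/m$, then the best guess of the optimal tour is wrong with probability $\Theta(\min\{1,n^{3/2}/m\})$.

## 1 Introduction

The probabilistic study of the Euclidean travelling salesman problem (TSP) starts from the following result of Beardwood, Halton and Hammersley [2]:

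**Theorem 1** (BHH theorem). *There is a constant $\beta_2$ such that, for independent uniform points $p_1,p_2,\ldots$ in the unit square, the length of the shortest tour through $p_1,\ldots,p_n$ is almost surely $(\beta_2+o(1))\sqrt n$.*

The classical way to bound $\beta_2$ from above is to cut the square into strips of height $h/\sqrt n$ and traverse each one from left to right. Yu and Carlsson [18] improve on this by reordering tuples of $k+1$ consecutive points, with the two ends held fixed. They label random tuples with the best of the $(k-1)!$ permutations, cover the sample space with boxes that each carry one permutation, and repeat the computation for several values of $h$.

Changing $h$ amounts to stretching each tuple. This paper asks *how many different permutations are optimal for one tuple as $h$ runs from $0$ to $\infty$*. We show that the expected number is of order $k\log k$.

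Let $p_j=(x_j,y_j)$, $1\le j\le n$, be independent and uniform in the unit square. We treat two problems together. In the *tour case*, a *route* is a Hamiltonian cycle. In the *path case*, it is a Hamiltonian path whose ends are the leftmost and rightmost points, with ties broken by label. Routes are regarded as sets of edges on the labels $1,\ldots,n$. For $t\in\mathbb R$, let $L_\pi(t)$ be the length of a route $\pi$ in the norm
$$\|(x,y)\|_t=\sqrt{e^{-2t}x^2+e^{2t}y^2}.$$
We call $t$ a *breakpoint* if more than one route is optimal there. Let $K(I)$ be the number of breakpoints in an interval $I$, and let $N$ be the number of routes that are uniquely optimal for some $t$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between appearances.

**Theorem 2.** *In both cases, for all sufficiently large $n$,*
$$cn\log n\le \mathbb EN\le 1+\mathbb EK(\mathbb R)\le Cn\log n .$$
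*Moreover, $\mathbb EK(I)\le Cn|I|$ for every interval $I$, and $\mathbb EK(I)\ge cn|I|$ if $I\subset[-\frac12\log n,\frac12\log n]$.*

The same tools determine how fine a uniform family of boxes must be in order to predict the optimal route. Divide the sample space $[0,1]^{2n}$ into $m^{2n}$ congruent cubes, and assign a guess to each cube. Let $\mathrm{err}(n,m)$ be the smallest possible probability that the guess is not the optimal route at $t=0$.

**Theorem 3.** *In both cases, for all sufficiently large $n$ and all integers $m\ge1$,*
$$c\min\{1,n^{3/2}/m\}\le \mathrm{err}(n,m)\le Cn^{3/2}/m .$$

Thus, for any fixed and sufficiently small error probability, $\frac32\log_2n+O(1)$ binary digits of each coordinate are necessary and sufficient to determine the optimal tour.

Our approach is to compare a stretch, which moves all the points, with motions of a single point. Moving one point may rearrange the whole tour, but the number of rearrangements is controlled by the number of possible neighbors of that point, which is a local quantity.

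### 1.1 Related work

The strip bound of [2] has been improved in [17, 18, 14], and Dong and Cao [10] recently obtained $\beta_2\le0.8810$. Those papers concern the optimal length, whereas we study the optimal route. The stability of that route is investigated numerically in [1, 16]. Chatterjee and Ray [8] prove that, with high probability, most of the tours obtained by resampling one point are close to a bounded number of tours. Changes of simpler geometric structures under motion are counted in [15] for minimum spanning trees and in [19] for Voronoi diagrams and convex hulls of random points.

Even shortest path problems can have superpolynomially many breakpoints [6]. For linear objectives with *independent* random coefficients, Beier, Röglin and Vöcking [3] bound the expected number of Pareto optimal solutions polynomially, and Beier and Vöcking [4] show that logarithmically many digits typically determine the optimum. We borrow their idea of exposing all variables but one. Their theorems do not apply here, because $\binom n2$ distances depend on only $2n$ coordinates. Near-ties between Euclidean tours that differ in a bounded number of edges are analyzed in [11]. We know of no earlier polynomial bound on $\mathbb EN$.

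Lemma 6 below combines a 2-opt argument about nearly parallel edges, as in [7], with the use of favorable local configurations, as in [13, 17]. Related estimates of the longest edge for power costs appear in [9].

## 2 Background

We first explain why the tuples of [18] belong to the path case. Their bound is
$$\beta_2\le\frac1{kh}\,\mathbb E\min_{\pi}\sum_{i=1}^k\left\|\begin{pmatrix}X_{\pi(i)}-X_{\pi(i-1)}\\ h^2(U_{\pi(i)}-U_{\pi(i-1)})\end{pmatrix}\right\|,$$
where $\pi$ runs over the permutations of $\{0,\ldots,k\}$ that fix $0$ and $k$. Here $X_i=Z_1+\cdots+Z_i$, the $Z_i$ are standard exponential, the $U_i$ are uniform on $[0,1]$, and all are independent. Add two more exponentials $Z_0,Z_{k+1}$, and put $T=Z_0+\cdots+Z_{k+1}$. The points $((Z_0+X_i)/T,U_i)$ are distributed as $n=k+1$ uniform points sorted from left to right. The norm above is proportional to $\|\cdot\|_t$ on these points when $e^{2t}=h^2/T$. Hence $N$ is the number of permutations that are uniquely optimal for some $h>0$.

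From now on $n$ is large. For a given $t$, it is convenient to use Euclidean distances between the rescaled points
$$z_j=(s_xx_j,\,s_yy_j),\qquad s_x=\lambda e^{-t},\quad s_y=\lambda e^{t},$$
which are uniform in a rectangle $\mathcal R$ with sides $s_x,s_y$. We choose $\lambda$, together with a width parameter $w$, as follows.

* If $|t|\le\frac12\log n$, we call $\mathcal R$ *wide* and take $\lambda=\sqrt n$ and $w=1$. Both sides are at least $1$, and the area is $n$.
* Otherwise we call $\mathcal R$ *narrow* and take $\lambda=ne^{-|t|}$. The sides are $n$ and $w=ne^{-2|t|}<1$.

Cut each side of length $s\ge1$ into $\lfloor s\rfloor$ equal parts. This divides $\mathcal R$ into *cells*, each of diameter less than $3$ and probability between $1/n$ and $4/n$. The number of points within distance $r\ge1$ of a cell is binomial with mean at most $Cr^2$.

For distinct routes $\pi,\sigma$ of the same configuration, write $\Delta=L_\pi-L_\sigma$. We only compare derivatives of $\Delta$ where $\Delta=0$, so we may multiply $\Delta$ by any smooth positive function of $t$. Unless stated otherwise, we measure it in the rescaled picture.

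Let $H$ be the graph formed by the edges in exactly one of $\pi,\sigma$. Each vertex of $H$ meets either one edge from each route or two from each. Let $g_j$ be the gradient of $\Delta$ with respect to $z_j$. Define the *flatness* of a triangle to be the smallest sine of its angles.

**Lemma 4.** *Every vertex $j$ of $H$ forms, with two of its neighbors in $H$, a triangle of flatness at most $(2\|g_j\|)^{1/3}$.*

*Proof.* Regard the unit vectors from the neighbors towards $z_j$ as complex numbers. The sine of the angle between unit vectors $u,u'$ is at most $|u\pm u'|$, for either sign. If $j$ has degree two, then $g_j=u_1-u_2$ and the claim follows. Otherwise $g_j=u_1+u_2-u_3-u_4$, and
$$(u_1+u_2)(u_1-u_3)(u_1-u_4)=u_1^2g_j+u_1u_2u_3u_4\overline{g_j}.$$
One of the three factors on the left therefore has modulus at most $(2|g_j|)^{1/3}$. $\square$

Call a configuration *generic* if no three points are collinear. At such a configuration the spatial gradient of $\Delta$ is nonzero. In particular, for fixed $t$, distinct routes almost surely have distinct lengths.

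We count breakpoints by the usual Kac–Rice method. Let $\Sigma$ be a Borel subset of a smooth hypersurface $\{\Delta=0,\ \nabla\Delta\ne0\}$ in $\mathbb R\times[0,1]^{2n}$, and let $\mu$ be surface measure divided by $\|\nabla\Delta\|$. Apply the area formula [12, §3.2] to the coordinate projections of $\Sigma$. For every Borel $F\ge0$ and every $\xi\in\{x_1,y_1,\ldots,x_n,y_n\}$, it gives
$$\int_\Sigma|\partial_t\Delta|\,d\mu=\mathbb E\,\#\{t:(t,p)\in\Sigma\},\qquad
\int_\Sigma F|\partial_\xi\Delta|\,d\mu=\int\mathbb E\!\!\sum_{\xi:\,(t,p)\in\Sigma}\!\!F\;dt. \tag{1}$$
In the second formula, the sum is over values of the one coordinate $\xi$, and the expectation is over the other $2n-1$ coordinates.

A *$\xi$-line* is obtained by fixing $t$ and those other coordinates, and letting $\xi$ run through $[0,1]$. We ignore the null set of lines on which two points collide. A *$\xi$-switch* is a position on the line at which there are two optimal routes whose difference $\Delta$ is not identically zero along the line.

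**Lemma 5.** *Let $F_\xi(t,p)\ge0$ be Borel functions. Suppose that*
$$|\partial_t\Delta|\le\sum_\xi F_\xi\,|\partial_\xi\Delta|$$
*whenever $t\in I$, the configuration is generic, and $\pi,\sigma$ are both optimal. Then*
$$\mathbb EK(I)\le\int_I\sum_\xi\mathbb E\Big[\sum_{\xi\text{-switches}}F_\xi\Big]dt .$$

*Proof.* Fix an ordering of all edge sets. Partition the generic pairs $(t,p)$ with $t\in I$ a breakpoint according to their first two optimal routes. Integrate the hypothesis over each part and apply (1), with $F=F_\xi\mathbf 1\{\partial_\xi\Delta\neq0\}$. A position with $\partial_\xi\Delta\ne0$ is a switch. $\square$

## 3 The upper bound

To use Lemma 5 we need a bound on the number of switches, and a good choice of the weights $F_\xi$. We begin with the switches.

### 3.1 Moving one point

The next lemma confines the neighbors of a moving point to a region that does not depend on its exact position. Its constants are uniform in $t$.

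**Lemma 6.** *Fix $t$, a cell $Q$, and two labels, which we call free. There is a random power of two $R\ge 2$, determined by the other $n-2$ points and satisfying $\Pr(R\ge r)\le Ce^{-cr}$, with the following property. Wherever the free points are placed in $\mathcal R$, every edge of an optimal route with an endpoint within distance $R$ of $Q$ has length at most $R/70$.*

*Proof.* Call the other $n-2$ points *fixed*. Say that a cell is *good* if it contains at least $19$ fixed points, and every three fixed points within distance $6$ of it span a triangle of area at least $\eta w$. The constant $\eta>0$ is chosen below.

We first show that a good cell contains a point whose removal shortens a given optimal route by at least $c\eta^2w^2$. Orient the route. Suppose that two edges $a\to b$ and $a'\to b'$ start in the cell, have lengths $\ell\ge\ell'>6$, and have directions within $60^\circ$ of each other. Then
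$$\|z_a-z_{a'}\|+\|z_b-z_{b'}\|\le3+(\ell+3)<\ell+\ell',$$
so a 2-opt move improves the route. Hence at most six edges longer than $6$ start in the cell, and likewise at most six end there.

At most four points are adjacent to a free point, and at most two are ends of the route. Some fixed point $z$ in the cell therefore has two fixed neighbors, both within distance $6$. By Heron's formula, removing $z$ saves at least $16\eta^2w^2/24^3$.

Now suppose that an edge of the route contains a segment of length $\ell\ge60$ whose middle third is within distance $2$ of this good cell. Then $z$ is within distance $5$ of the middle third, so its projection onto the segment is at least $\ell/4$ from both ends. Its distance from the segment is at most $5w$. (In the narrow case, compare $z$ with the point of the segment that has the same long coordinate.) Inserting $z$ into this edge thus costs at most $100w^2/\ell$. This contradicts optimality once $\ell\ge\ell_0$, where $\ell_0\ge60$ depends only on $\eta$.

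Let $E_r$ be the event that every segment of length $r/70$ in $\mathcal R$ with an endpoint within distance $r$ of $Q$ has a good cell within distance $2$ of its middle third. Let $R$ be the least power of two $r\ge70\ell_0$ for which $E_r$ holds. It has the required property, and it remains to show that $\Pr(E_r^c)\le Cr^4e^{-cr}$.

Replace the fixed points for a moment by a Poisson process with expected total $n-2$. A cell contains at least $19$ points with probability bounded below. The expected number of nearby triangles of area less than $\eta w$ tends to zero with $\eta$, uniformly in $w$, as one sees by stretching the short side by $1/w$. We can therefore fix $\eta$ so that each cell is good with probability at least $c$. Cells more than $12$ apart are good independently.

There are at most $Cr^4$ choices for the cells containing the two ends of a segment in the definition of $E_r$. For each choice, join the centers of these cells. Any cell meeting the middle third of the new segment is within distance $2$ of the middle third of the original one. With $\ell=r/70$, we can select $\lfloor\ell/1000\rfloor$ such cells that are more than $12$ apart. The Poisson probability that none is good is at most $Ce^{-cr}$.

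Since $\ell\le2n$, the region on which this event depends occupies at most half of $\mathcal R$. Conditioning on a total of $n-2$ points therefore increases its probability by at most a constant factor. Indeed, this total has probability at least $c/\sqrt n$, while any given count outside the region has probability at most $C/\sqrt n$. A union bound completes the proof. $\square$

Write $R_i(Q)$ for this radius when the free labels are $i$ and $i+1$ modulo $n$. Let $\nu_i(Q)$ count the points other than $z_i$ within distance $R_i(Q)$ of $Q$. Neither quantity depends on $z_i$. Summing over the values of $R_i(Q)$ and using Cauchy–Schwarz gives
$$\mathbb E\,\nu_i(Q)^4\le C. \tag{2}$$

**Lemma 7.** *Let $\xi$ be a coordinate of $p_i$. A $\xi$-line has at most $Cn^4$ switches, and at most $C\nu_i(Q)^4$ of them have $z_i\in Q$.*

*Proof.* Split the line into at most three intervals according to whether $i$ is the left end, the right end, or neither. On each interval the set of routes is constant. The shortest route in which $i$ has a given neighbor set $S$ has length
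$$f_S(z_i)=\kappa_S+\sum_{j\in S}\|z_i-z_j\|, \tag{3}$$
where $\kappa_S$ does not depend on $z_i$.

At a switch, the two routes have different neighbor sets $S,S'$, since otherwise their difference would be constant. The switch is then an isolated zero of the analytic function $f_S-f_{S'}$. Its zero set is described by a semialgebraic formula of bounded complexity, and so has a bounded number of components by the Tarski–Seidenberg theorem [5].

There are at most $Cn^4$ pairs $S,S'$. By Lemma 6, at most $C\nu_i(Q)^4$ of them can occur when $z_i\in Q$. $\square$

### 3.2 Wide rectangles

Suppose that $|t|\le\frac12\log n$, and put $J=\operatorname{diag}(-1,1)$. The point $z_j$ moves with velocity $Jz_j$ as $t$ increases, so
$$\partial_t\Delta=\sum_j\langle g_j,Jz_j\rangle .$$
These velocities are large, and bounding the terms separately would lose a power of $n$. On the other hand, the length of an edge changes at a rate no greater than that length. We will charge each edge of $H$ to a nearby gradient $g_i$. Lemma 4 shows that all nearby gradients can be small only if there are several very flat triangles.

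Let $\theta_{i,r}(Q)$ be the least $\varepsilon$ for which the points other than $z_i$ within distance $r$ of $Q$ contain four vertex-disjoint triangles of flatness at most $\varepsilon$. Set it to $1$ if there are fewer than twelve such points. The triples in this region with flatness at most $\varepsilon$ have Lebesgue measure at most $Cr^6\varepsilon$. A union bound gives $\Pr(\theta_{i,r}(Q)\le\varepsilon)\le Cr^{24}\varepsilon^4$, and hence $\mathbb E\,\theta_{i,r}(Q)^{-7/2}\le Cr^{24}$.

Let $\theta_i(Q)$ be the value at $r=R_i(Q)$. Hölder's inequality with exponents $14,14,7/6$ gives
$$\mathbb E\big[\nu_i(Q)^4R_i(Q)\theta_i(Q)^{-3}\big]\le C\sum_{r}r^{C}\Pr(R_i(Q)=r)^{1/14}\le C. \tag{4}$$
In the next lemma, $R_i$ and $\theta_i$ refer to the cell containing $z_i$.

**Lemma 8.** *If $\mathcal R$ is wide, the configuration is generic, and $\pi,\sigma$ are both optimal, then*
$$|\partial_t\Delta|\le C\sum_iR_i\theta_i^{-3}\|g_i\| .$$

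*Proof.* Apply Lemma 6 one edge at a time. Every vertex within $69$ steps of $i$ in $H$ is within distance $R_i$ of $z_i$, and its edges have length at most $R_i$. We bound the contribution of each component $G$ of $H$ to $\partial_t\Delta$.

Suppose that $G$ has at most $68$ vertices, and let $a$ be one of them. Translation invariance gives $\sum_{j\in G}g_j=0$. The contribution of $G$ therefore has absolute value
$$\Big|\sum_{j\in G}\langle g_j,J(z_j-z_a)\rangle\Big|\le\sum_{j\in G}R_j\|g_j\|,$$
which suffices because $\theta_j\le1$.

If $G$ has at least $69$ vertices, we bound its contribution by the total length of its edges. For an edge $e$, take a connected set of $69$ vertices that contains an endpoint of $e$. A ball of radius two in $H$ has at most $17$ vertices. We can thus greedily select five vertices of this set whose mutual distances in $H$ are at least three.

Let $i$ be the selected vertex with the largest $\|g_i\|$. The triangles that Lemma 4 supplies at the other four are disjoint, avoid $i$, and lie within $69$ steps of $i$. Hence $\theta_i^3\le2\|g_i\|$, and the length of $e$ is at most
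$$R_i\le2R_i\theta_i^{-3}\|g_i\|.$$
Since $H$ has maximum degree at most four, each $i$ is chosen for a bounded number of edges. $\square$

We have $\|g_i\|\le|\partial_{x_i}\Delta|/s_x+|\partial_{y_i}\Delta|/s_y$. Lemma 5 therefore applies with
$$F_{x_i}=CR_i\theta_i^{-3}/s_x,\qquad F_{y_i}=CR_i\theta_i^{-3}/s_y .$$
Almost every $x_i$-line passes through at most $s_x$ cells, and these are determined by $y_i$ alone. By Lemma 7 and (4), each contributes at most $C/s_x$ in expectation. The same reasoning applies to $y_i$. Summing over the $2n$ coordinates, we obtain
$$\mathbb EK(I)\le Cn|I| \tag{5}$$
for every interval in the wide range.

### 3.3 Narrow rectangles

Suppose that $|t|>\frac12\log n$. Write $u_j,v_j\in[0,1]$ for the original coordinates of $p_j$ in the long and short directions respectively, and put $\varepsilon=e^{-2|t|}$. In this subsection we normalize lengths so that an edge $e$ with absolute coordinate differences $u_e,v_e$ has length
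$$\ell_e=\sqrt{u_e^2+\varepsilon^2v_e^2}.$$
Then
$$|\partial_t\Delta|=2|\varepsilon\,\partial_\varepsilon\Delta|=2\Big|\sum_jv_j\,\partial_{v_j}\Delta\Big|\le2\sum_j|\partial_{v_j}\Delta| . \tag{6}$$
A $v_j$-line lies in a single cell. Lemmas 5 and 7, together with (2), show that (5) holds in the narrow range too.

Since the range of $t$ is infinite, we also need the rate of breakpoints to decay. A crude estimate is enough.

**Lemma 9.** *The expected number of breakpoints with $|t|\ge30\log n$ is at most $C$.*

*Proof.* Put $\gamma=\varepsilon^{1/4}=e^{-|t|/2}$. Call the configuration *spread* if $|u_i-u_j|\ge\gamma$ for all $i\ne j$. This fails with probability at most $n^2\gamma$. In a spread configuration,
$$0\le\ell_e-u_e\le\varepsilon^2/(2\gamma). \tag{7}$$

We claim that all optimal routes then have the same value of $\sum_eu_e$. Each gap between consecutive $u$-coordinates must be crossed at least twice, except that a gap separating the two ends of a path need only be crossed once. One route attains all these minima, by going to one extreme, sweeping to the other, and returning. Any route that exceeds a minimum has $\sum_eu_e$ larger by at least $\gamma$. Since $\gamma>n\varepsilon^2/(2\gamma)$, it is not optimal.

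Thus $\sum_{e\in H}\pm(\ell_e-u_e)=0$ for two optimal routes, where the signs distinguish $\pi$ from $\sigma$. The identity
$$\varepsilon\,\partial_\varepsilon\ell_e=2(\ell_e-u_e)-(\ell_e-u_e)^2/\ell_e$$
and (7) now give $|\partial_t\Delta|\le n\varepsilon^4/\gamma^3=n\gamma\varepsilon^3$. If $\sum_j|\partial_{v_j}\Delta|\ge\varepsilon^3$, we may therefore replace the last factor $2$ in (6) by $n\gamma$.

Suppose instead that this sum is less than $\varepsilon^3$. For a vertex $j$ of $H$, we have $\partial_{v_j}\Delta=\varepsilon^2\sum_a\pm(v_j-v_a)/\ell_{ja}$, summed over its neighbors in $H$. By (7), the linear form
$$\Lambda_j(v)=\sum_a\pm\frac{v_j-v_a}{|u_j-u_a|}$$
satisfies $|\Lambda_j(v)|\le\varepsilon+2\varepsilon^2/\gamma^3\le2\varepsilon$. Its coefficients have modulus at most $4/\gamma$, and the coefficient of each neighbor has modulus at least $1$.

The graph $H$ is not complete: it cannot be $K_3$, which has an odd number of edges, or $K_5$, which would force $\pi$ to contain a cycle on five vertices. Choose distinct nonadjacent vertices $a,j'$, and a neighbor $j$ of $a$. The pair $(\Lambda,\Lambda')=(\Lambda_j,\Lambda_{j'})$ then has two properties:

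* some variable has a coefficient of modulus at least $1$ in $\Lambda$ and is absent from $\Lambda'$;
* some variable has a coefficient of modulus at least $1$ in $\Lambda'$.

Given $u$, there are at most $Cn^{10}$ pairs of forms of the displayed type with these properties. Let $\mathcal B$ be the union of the sets $\{v\in[0,1]^n:|\Lambda|,|\Lambda'|\le2\varepsilon\}$ over all of them.

For each pair, the set $\{|\Lambda|,|\Lambda'|\le3\varepsilon\}$ has volume at most $36\varepsilon^2$, by integrating over the two variables in turn. A coordinate line that meets $\{|\Lambda|,|\Lambda'|\le2\varepsilon\}$ spends length at least $\gamma\varepsilon/4$ in this larger set. So a random $v_i$-line meets $\mathcal B$ with probability at most $Cn^{10}\varepsilon/\gamma$.

Apply Lemma 5 with $F_{u_i}=0$. Take $F_{v_i}=2$ if the configuration is not spread or $v\in\mathcal B$, and $F_{v_i}=n\gamma$ otherwise. Each line has at most $Cn^4$ switches, so the integrand is at most
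$$Cn^5\big(n^2\gamma+n^{10}\varepsilon/\gamma+n\gamma\big)\le Cn^{15}e^{-|t|/2}.$$
Its integral over $|t|\ge30\log n$ is bounded. $\square$

Together, (5) and Lemma 9 give $\mathbb EK(\mathbb R)\le Cn\log n$. The optimal route is constant between consecutive breakpoints, so $N\le1+K(\mathbb R)$. This proves the upper bounds in Theorem 2.

## 4 A matching lower bound

Throughout this section $\mathcal R$ is wide. We will find enough breakpoints of the simplest kind, in which two close points exchange places.

### 4.1 Close pairs

For a quadruple $q=(a,i,j,b)$ of distinct labels, put
$$D_q=\|z_a-z_j\|+\|z_i-z_b\|-\|z_a-z_i\|-\|z_j-z_b\| .$$
This is the difference in length between the subpaths $a,j,i,b$ and $a,i,j,b$. Call $q$ *forced* if every optimal route contains one of these subpaths.

Given constants $c_0,C_0>0$, call $q$ *regular* if its four points are distinct and within distance $C_0$ of each other, and if $\partial_tD_q$ and both components of $\nabla_{z_i}D_q$ have modulus at least $c_0$.

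**Lemma 10.** *The constants $c_0,C_0$ can be chosen so that the following holds for every $|t|\le\frac12\log n$. With probability at least $1/5$ over $z_2,\ldots,z_n$, there are a quadruple $q=(a,1,2,b)$ and a smooth arc $\Gamma$ such that:*

1. *both coordinate projections of $\Gamma$ have length at least $c_0$;*
2. *$D_q=0$ when $z_1\in\Gamma$;*
3. *every position $z_1$ within distance $c_0$ of $\Gamma$ lies in $\mathcal R$ and makes $q$ forced and regular.*

*Proof.* Let $Q$ be the cell containing $z_2$, and take $R$ from Lemma 6 with free labels $1,2$. Let $W$ be the set of labels $j\ge3$ whose points are within distance $R$ of $Q$. For a large constant $M$, with probability at least $0.99$ we have $R\le M$ and $|W|\le M$, and the points of $W$ are at least $1/M$ apart. Condition on $Q$ and on such points $z_3,\ldots,z_n$, so that $z_2$ is uniform in $Q$.

For a two-element set $S\subset W$, let $f_S(z)$ be the length of the shortest route through $z,z_3,\ldots,z_n$ in which $z$ has neighbors $S$. In the path case, take its ends to be the leftmost and rightmost of $z_3,\ldots,z_n$. Discard any $S$ for which there is no such route. The remaining functions have the form (3).

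Write $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. For distinct $a,b\in W$, write
$$z_a-z_2=r_a\mathbf e(\psi+\alpha),\qquad z_b-z_2=r_b\mathbf e(\psi-\alpha).$$
For all these pairs and all $S\ne S'$, consider the quantities
$$|f_S(z_2)-f_{S'}(z_2)|,\qquad r_a,\qquad|\sin\alpha|,\qquad|\sin2\psi| . \tag{8}$$
Each vanishes only for a null set of $z_2$. For the first, the proof of Lemma 4 shows that the gradient of $f_S-f_{S'}$ is nonzero off finitely many lines. The second and third vanish only on a line. The last vanishes only where the nonzero polynomial $\operatorname{Im}\big((z_a-z_2)(z_b-z_2)\big)$ does.

The parameters of these functions are the positions of at most four points relative to a corner of $Q$, and the difference $\kappa_S-\kappa_{S'}$. We may assume that this difference is bounded, since otherwise the first quantity is large throughout $Q$. The parameters then range over a compact set.

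It follows that the area on which a quantity in (8) is at most $\zeta$ tends to zero with $\zeta$, uniformly in the parameters. If it did not, a convergent sequence of parameters would give a zero set of positive area. We can therefore fix $\zeta\in(0,1/4)$ so that all the quantities (8) exceed $\zeta$ with conditional probability at least $0.99$.

We also require that $p_2\in[\frac14,\frac34]^2$, and that $x_3,\ldots,x_n$ include values below $\frac18$ and above $\frac78$. All these conditions hold together with probability at least $1/5$.

Suppose that $\|z_1-z_2\|\le\zeta/4$. Then $z_1\in\mathcal R$, and neither $1$ nor $2$ is an end. Let $\pi$ be an optimal route through all $n$ points. Deleting $1$ leaves a route in which $2$ has some neighbor set $S$. Deleting $2$ instead, and moving $z_1$ to $z_2$, leaves a route with some neighbor set $S'$. Lemma 6 gives $S,S'\subset W$.

Let $\{a,b\}$ minimize $f_{\{a,b\}}(z_2)$. This pair does not depend on $z_1$, and
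$$\max\{f_S(z_2),f_{S'}(z_2)\}\le L_\pi+\zeta/2\le f_{\{a,b\}}(z_2)+\zeta .$$
Therefore $S=S'=\{a,b\}$. If $1$ and $2$ were not adjacent in $\pi$, they would form a four-cycle with $a$ and $b$. So they are adjacent, and $q=(a,1,2,b)$ is forced.

It remains to find $\Gamma$. At $z_1=z_2$ we have $D_q=0$ and $\partial_tD_q=0$, and
$$\nabla_{z_1}D_q=\mathbf e(\psi+\alpha)-\mathbf e(\psi-\alpha)=2\sin\alpha\,(-\sin\psi,\cos\psi).$$
Both components are bounded away from zero by (8). By the implicit function theorem, $D_q$ vanishes on a curve
$$z_1=z_2+\rho\,\mathbf e(\psi)+O(\rho^2),$$
where the error constants here and below depend only on $M$ and $\zeta$.

The $t$-derivative of the length of an edge $r\mathbf e(\phi)$ is $-r\cos2\phi$. As a function of the edge vector, this has derivative
$$G(\phi)=-\cos2\phi\cos(\psi-\phi)+2\sin2\phi\sin(\psi-\phi)$$
in the direction $\mathbf e(\psi)$. Along the curve, therefore,
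$$\partial_tD_q=\rho\big(G(\psi+\alpha)-G(\psi-\alpha)\big)+O(\rho^2)=4\rho\sin2\psi\,\sin^3\alpha+O(\rho^2).$$
Let $\Gamma$ be the part with $\rho_0\le\rho\le2\rho_0$, for a small constant $\rho_0$. All the assertions follow on taking $C_0$ large and $c_0$ small enough in terms of $M,\zeta,\rho_0$. $\square$

### 4.2 Counting the routes

Call $(t,q)$ a *swap* if $|t|\le\frac12\log n$, $D_q=0$, and $q$ is forced and regular at $t$. Both orders of the middle pair are then optimal, so $t$ is a breakpoint.

Apply (1) to the swaps of a quadruple $q=(a,1,2,b)$, with $D_q$ in place of $\Delta$. At these swaps $|\partial_tD_q|\ge c_0$ and $|\partial_{x_1}D_q|\le2s_x$. By Lemma 10, a random $x_1$-line contains a swap for some $a,b$ with probability at least $c_0/(5s_y)$. The expected number of swaps with $t\in I$ and middle pair $(1,2)$ is thus at least
$$\int_I\frac{c_0}{2s_x}\cdot\frac{c_0}{5s_y}\,dt=\frac{c_0^2|I|}{10n}.$$
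Summing over middle pairs, we find at least $cn|I|$ swaps in expectation.

Almost surely, each value of $t$ carries at most $24$ swaps. Indeed, $D_q$ is analytic in $t$ and almost surely not identically zero, so it has countably many zeros. If $q'$ has a label $j$ outside $q$, condition on all points except $p_j$. At each of those zeros, $D_{q'}$ vanishes only for a null set of $p_j$. Simultaneous swaps therefore have the same four labels. This proves that $\mathbb EK(I)\ge cn|I|$ in the wide range.

To bound $N$, we must also show that a route cannot return too often. There are almost surely finitely many breakpoints. For a swap $(t,q)$, let $\pi_t$ be the route that is uniquely optimal immediately after $t$. It is also optimal at $t$, so it contains one of the two subpaths of $q$.

The second $t$-derivative of an edge length is at most twice that length in modulus. Regularity therefore implies that $D_q$ is strictly monotone on $[t-\delta,t+\delta]$, for an absolute constant $\delta>0$. Exchanging the middle pair lengthens $\pi_t$ just after $t$, so it shortens $\pi_t$ throughout $[t-\delta,t)$. Hence distinct swap times with the same $\pi_t$ are more than $\delta$ apart. This monotonicity also bounds the total number of swaps by $Cn^4\log n$.

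Next we show that such times cannot be far apart. Visiting the cells row by row shows that the optimal length is always at most $Cn$ in the wide range. Suppose that $\pi$ is optimal at $t$ and at $t'\ge t+1$, both in this range, and let $\tau$ be an integer nearest to $(t+t')/2$. Bounding the horizontal length of $\pi$ at $t$ and its vertical length at $t'$ gives
$$L_\pi(\tau)\le Cn\big(e^{-(\tau-t)}+e^{-(t'-\tau)}\big)\le Cn\,e^{-(t'-t)/2}. \tag{9}$$

On the other hand, the sequences of $d$ plane vectors with total length at most $L$ have volume $(2\pi)^dL^{2d}/(2d)!$. For fixed $\tau$, the probability that some Hamiltonian path has length at most $n/10$ is therefore at most
$$\frac{n!}{n^{n-1}}\cdot\frac{(2\pi)^{n-1}(n/10)^{2n-2}}{(2n-2)!}\le\Big(\frac{2\pi e^2}{100}\Big)^{n-1}\le2^{1-n}.$$
Outside an event of probability $(1+\log n)2^{1-n}$, inequality (9) thus forces $t'-t\le C$. Each route then equals $\pi_t$ for a bounded number of swaps. The exceptional event contributes $o(1)$ to the expected number of swaps, so $\mathbb EN\ge cn\log n$. This completes the proof of Theorem 2.

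## 5 Predicting the optimal route with boxes

We now prove Theorem 3, so $t=0$. Let $\pi(p)$ denote the optimal route, which is almost surely unique.

For the upper bound, draw $\tilde p$ uniformly from the cube containing $p$. Using $\pi(\tilde p)$ as a randomized guess shows that
$$\mathrm{err}(n,m)\le\Pr(\pi(p)\ne\pi(\tilde p)).$$
Pass from $p$ to $\tilde p$ one coordinate at a time. Each intermediate configuration is uniform, so its routes almost surely have distinct lengths.

If the optimal route changes at a step, the grid interval of that coordinate contains either a switch or one of at most two values at which the ends change. By Lemma 7 and (2), the whole line has at most $C\sqrt n$ switches in expectation. Each of the $2n$ steps therefore changes the route with probability at most $C\sqrt n/m$, as required.

For the lower bound, replacing $m$ by a multiple cannot increase the error. It is thus enough to treat $m\ge n^{3/2}$. The rescaled mesh $\varepsilon=\sqrt n/m$ then satisfies $n\varepsilon\le1$.

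This time, obtain $\tilde p$ by resampling only the coordinates $x_i$ with $i\le n/2$, each within its grid interval. Both configurations are uniform and receive the same guess, so
$$\mathrm{err}(n,m)\ge\tfrac12\Pr(\pi(p)\ne\pi(\tilde p)).$$
Let $Y$ count the quadruples $q=(a,i,j,b)$ with $i\le n/2<a,j,b$ that are forced and regular at $p$ and satisfy $D_q(p)D_q(\tilde p)<0$. If $Y\ge1$, the two optimal routes differ.

The arc in Lemma 10 is a monotone graph whose slope has modulus between $c_0/2$ and $2/c_0$. Since $\varepsilon$ is small, the heights at which it lies above the middle third of a horizontal grid interval have measure at least $c$. At such a height, $D_q$ changes sign if $z_1$ starts in the left third and is resampled into the right third.

For the middle pair $(1,2)$, with only $x_1$ resampled, this has probability at least $c\varepsilon/n$ after summing over $a,b$. By symmetry, each quadruple allowed in the definition of $Y$ is counted with probability at least $c\varepsilon/n^3$. Hence $\mathbb EY\ge cn\varepsilon$.

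For the second moment, let $A_q$ be the event that $q$ is regular and $|D_q(p)|\le2\varepsilon$. It depends only on the four points of $q$, and it holds whenever $q$ is counted. On a horizontal line of positions for $z_i$, the set where the horizontal derivative of $D_q$ has modulus at least $c_0$ consists of boundedly many intervals, as in Lemma 7. Within them, $|D_q|\le2\varepsilon$ on total length at most $C\varepsilon$. Since the four points must be within $C_0$ of each other, $\Pr(A_q)\le C\varepsilon/n^3$.

Disjoint quadruples give independent events. Given the points of $q$, the expected number of quadruples of diameter at most $C_0$ that share a label with $q$ is bounded. Therefore
$$\mathbb EY^2\le C(n\varepsilon)^2+Cn\varepsilon\le Cn\varepsilon .$$
By Cauchy–Schwarz,
$$\Pr(Y\ge1)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge cn\varepsilon=\frac{cn^{3/2}}m ,$$
which proves Theorem 3.

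## 6 Conclusions and future work

Of the $(k-1)!$ permutations available to a random tuple, only $\Theta(k\log k)$ are uniquely optimal for some strip height, in expectation. The proof also shows that exchanges of two consecutive points account for a positive fraction of the expected number of breakpoints.

We have not shown that $\mathbb EN/(n\log n)$ converges, and our constants are far too crude to suggest a value for the limit. Our count also gives the same weight to a small exchange and to a rearrangement of much of the tour. It would be interesting to determine the expected total number of *edges* replaced as $t$ varies. Finally, the argument uses randomness throughout, and we do not know whether $N$ can be superpolynomial for specially chosen points.

## References

[1] David Aldous and Allon G. Percus. Scaling and universality in continuous length combinatorial optimization. *Proceedings of the National Academy of Sciences*, 100(20):11211–11215, 2003.

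[2] Jillian Beardwood, John H. Halton, and John M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

[3] René Beier, Heiko Röglin, and Berthold Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *Integer Programming and Combinatorial Optimization*, pages 53–67. Springer, 2007.

[4] René Beier and Berthold Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[5] Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] Patricia J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[7] Barun Chandra, Howard Karloff, and Craig Tovey. New results on the old k-opt algorithm for the traveling salesman problem. *SIAM Journal on Computing*, 28(6):1998–2029, 1999.

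[8] Sourav Chatterjee and Souvik Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

[9] Matteo D'Achille, Francesco Mattesini, and Dario Trevisan. Concentration for random Euclidean combinatorial optimization. arXiv:2602.21851, 2026.

[10] Zhuolun Dong and Junyu Cao. New bounds for the Euclidean TSP constant. arXiv:2610.02809, 2026.

[11] Matthias Englert, Heiko Röglin, and Berthold Vöcking. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica*, 68(1):190–264, 2014.

[12] Herbert Federer. *Geometric Measure Theory*. Springer, 1969.

[13] Alan Frieze and Wesley Pegden. Separating subadditive Euclidean functionals. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, pages 22–35, 2016.

[14] Julia Gaudio and Charlie K. Guan. An improved upper bound for the Euclidean TSP constant using band crossovers. arXiv:2602.11250, 2026.

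[15] Clyde Monma and Subhash Suri. Transitions in geometric minimum spanning trees. *Discrete & Computational Geometry*, 8:265–293, 1992.

[16] Sergio Sánchez et al. Trajectory stability in the traveling salesman problem. arXiv:1708.06945, 2017.

[17] Stefan Steinerberger. New bounds for the traveling salesman constant. *Advances in Applied Probability*, 47(1):27–36, 2015.

[18] Julien Yu and John Gunnar Carlsson. A new upper bound for the Euclidean TSP constant. Preprint, Optimization Online, 2023.

[19] Li Zhang, Harish Devarajan, Julien Basch, and Piotr Indyk. Probabilistic analysis for combinatorial functions of moving points. In *Proceedings of the 13th Symposium on Computational Geometry*, pages 442–444, 1997.
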